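# An Order Barrier for Bellman Equations with Internal-Stage Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible order of the Bellman equations with internal-stage controls of Ohsawa, Bloch, and Leok on a class of problems that contains their Heisenberg example. The class consists of bracket-generating driftless systems on $\mathbb R^n$, triangular or of linear growth, with quadratic cost and fixed endpoints. The mesh is uniform, and the error in the optimal cost is measured uniformly on compact sets. In step at most two, the Gauss scheme with $s\ge2$ stages has order $2s$. In step at most $r$, where $r\ge3$, the best worst-case order is exactly $3/(2r-3)$: one polynomial system limits every scheme to this order, whatever its number of stages, and the two-stage Gauss scheme attains it on every system. Confining the stage controls to a sufficiently large ball raises the best order to exactly $2/(r-1)$. A third-order scheme with only one control per step also attains $2/(r-1)$.

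## 1. Introduction

### 1.1. The Bellman Equation with Internal-Stage Controls

Ohsawa, Bloch, and Leok [15] identify the Bellman equation as a special case of their discrete Hamilton–Jacobi equation. By inserting Galerkin discrete Hamiltonians, they obtain Bellman equations in which each of $s$ internal stages has its own control. They propose these equations as higher-order approximations of an optimal control problem with fixed endpoints, and illustrate them on the Heisenberg system. They do not give an error estimate. We ask how high the order can be made by a good choice of stages, basis functions, and quadrature rule.

### 1.2. Connection with Sub-Riemannian Geometry

The Heisenberg problem is the simplest nonholonomic case of the problem
$$
\min\ \frac12\int_0^1|u|^2\,dt,\qquad \dot q=\sum_{\mu=1}^m u_\mu X_\mu(q),\qquad q(0),\ q(1)\ \text{fixed}.
$$
Its optimal cost is half the squared sub-Riemannian distance [2, 14]. The system has *step at most $r$* if the Lie brackets of length at most $r$ span every tangent space. The Heisenberg system has step two.

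A displacement of size $\varepsilon$ in a direction that needs a bracket of length $r$ may cost as much as $\varepsilon^{1/r}$. A discrete minimization can therefore profit from small truncation errors, and internal-stage controls allow it to create such errors deliberately.

### 1.3. Error Estimates in Discrete Optimal Control

Hager [9] proves high-order convergence of Runge–Kutta discretizations near a smooth coercive minimizer with free terminal state. Bonnans and Laurent-Varin [4] give the general order conditions. Falcone and Ferretti [7] use several controls per step in dynamic programming, and obtain high order under approximation hypotheses on the controls. Grüne and Kloeden [8] build high-order schemes for control-affine systems from iterated integrals.

Closer to our setting, Colombo and Le [6] prove discrete controllability and error bounds for Hölder continuous minimum time functions. Achdou and Capuzzo-Dolcetta [1] obtain order $1/2$ for a grid scheme on the Heisenberg group. Chyba, Hairer, and Vilmart [5] compare integrators for normal geodesics near the abnormal direction of the Martinet system. To our knowledge, the best possible order for the problem of Section 1.2 has not been determined for any $r\ge3$.

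Our examples are of the type studied by Montgomery [14] and by Liu and Sussmann [12]. We combine them with the known fact that no Runge–Kutta method conserves all cubic invariants [10, Section IV.3].

The upper bounds require some regularity of controls. Lokutsievskiy and Zelikin [13] show that each optimal control is $L^2$-Hölder continuous with exponent $1/(r-1)$, and give uniform bounds for smaller exponents. Le Donne and Lokutsievskiy [11] improve the exponent for an individual geodesic by replacing pieces of the control while preserving moments and signed areas. We use their replacement device, and prove the versions we need in Appendix A. Our estimate has to be uniform in the endpoints and to cover controls that are neither optimal nor bounded.

### 1.4. Main Results

For the systems specified in Section 2.1, on uniform meshes, we obtain the following best worst-case orders. Here $r\ge3$.

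| Step | Stage controls | Best order over all schemes | Gauss scheme, $s\ge2$ |
|---|---|---|---|
| at most $2$ | free | unbounded | has order $2s$ |
| at most $r$ | free | $3/(2r-3)$ | attains it |
| at most $r$ | in a large fixed ball | $2/(r-1)$ | attains it |

Thus no scheme has worst-case order above one in step three, and the best order tends to zero as the step grows. The order $2/(r-1)$ is also attained by the ordinary Bellman equation, with one control per step and any third-order Runge–Kutta method with positive weights. For $r\ge4$, free internal-stage controls therefore make the worst case strictly worse.

Order is also lost at a single pair of endpoints. For odd $r\ge5$, we give a problem whose unique optimal control is constant, and on which every scheme with positive weights and classical order at least two has order at most $3/(2r-5)$.

### 1.5. Outline of the Paper

Section 2 describes the problems and the schemes. Section 3 proves the lower bounds. Section 4 proves a stability estimate for almost optimal controls, from which Section 5 derives the matching upper bounds. Section 6 treats step two.

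## 2. Galerkin Bellman Equations for Driftless Systems

### 2.1. The Continuous-Time Problem

Let $X_1,\dots,X_m$ be smooth vector fields on $\mathbb R^n$ of step at most $r$, and write $X_u=\sum_\mu u_\mu X_\mu$. We assume throughout that the fields either have at most linear growth or are *triangular*, meaning that their $j$th components depend only on the first $j-1$ coordinates.

For $u\in L^2([0,1];\mathbb R^m)$, let $\Phi(q,u)$ be the value at time one of the solution of $\dot q=X_u(q)$ that starts at $q$. With $\|\cdot\|$ the $L^2$ norm, set
$$
E(u)=\tfrac12\|u\|^2,\qquad J(q,q')=\min\{E(u):\Phi(q,u)=q'\}.
$$
We use the following standard facts [2, 14]. The map $\Phi$ is sequentially continuous for the weak topology on controls. Optimal controls exist and have constant norm. Reparametrization gives $J(q,\Phi(q,u))\le\frac12(\int|u|)^2$. Finally, the ball–box estimate gives, on compact sets,
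$$
|J(q,q')-J(q,q'')|\le C|q'-q''|^{1/r}.\tag{2.1}
$$

### 2.2. The Schemes

Let $h=1/N$. The construction in [15, Section 7] produces coefficients $A^i_j$, $B_j$, $M^i_j$ and nonzero quadrature weights $b_i$. We take $M$ to be invertible, as is needed to solve the stage equations for general dynamics. With $a=AM^{-1}$ and $\tilde b=BM^{-1}$, the discrete dynamics and cost are
$$
Q_k^i=q_k+h\sum_ja_{ij}X_{U_k^j}(Q_k^j),\qquad
q_{k+1}=q_k+h\sum_i\tilde b_iX_{U_k^i}(Q_k^i),\tag{2.2}
$$
$$
E_{\rm d}(U)=\frac h2\sum_{k=0}^{N-1}\sum_{i=1}^sb_i|U_k^i|^2 .
$$

**Definition 2.1.** A *scheme* is any real triple $(a,\tilde b,b)$ with all $b_i\ne0$ and $\sum b_i=\sum\tilde b_i=1$. It is *positive* if $\tilde b=b$ and all $b_i>0$. The *classical order* of a positive scheme is the order of the Runge–Kutta method $(a,b)$.

Let $J_{\rm d}(q,q')$ be the infimum of $E_{\rm d}$ over the solutions of Eq. (2.2) with $q_0=q$ and $q_N=q'$. This is the value $J_{\rm d}^0(q)$ given by the Bellman equation with internal-stage controls,
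$$
J_{\rm d}^k(q_k)=\inf_{U_k^1,\dots,U_k^s}\Big[J_{\rm d}^{k+1}(q_{k+1})+\frac h2\sum_ib_i|U_k^i|^2\Big],
$$
where $J_{\rm d}^N$ is $0$ at $q'$ and $+\infty$ elsewhere. We write $J_{{\rm d},R}$ for the infimum under the restriction $|U_k^i|\le R$. We write $J_{\rm tied}$ for the infimum over *tied* controls, those with $U_k^1=\dots=U_k^s$ for every $k$.

A scheme has *order $\gamma$* on a system if $\sup_{K\times K}|J_{\rm d}-J|=O(h^\gamma)$ for every compact $K$. For $r\ge3$ we set
$$
\alpha=\frac3{2r-3},\qquad\beta=\frac2{r-1}.
$$
Then $\alpha=\beta=1$ for $r=3$, and $\alpha<\beta<1$ for $r\ge4$.

Put $c_i=\sum_ja_{ij}$. The *Gauss scheme* uses polynomials of degree less than $s$ and Gauss quadrature. It is positive, has classical order $2s$, and satisfies Cooper's condition for conserving quadratic invariants [10]:
$$
b_ia_{ij}+b_ja_{ji}=b_ib_j.\tag{2.3}
$$

**Remark 2.2.** Suppose that the scheme is positive, the initial point lies in a compact set, and the cost is bounded. Then $\int|u|$ and $h\sum|U_k^i|$ are bounded, and $h|U_k^i|=O(h^{1/2})$. All trajectories and, for small $h$, all discrete states and stages stay in a fixed ball. This follows from Gronwall's inequality, or by induction on the coordinates in the triangular case.

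The same ball works if the fields are multiplied by a cutoff with values in $[0,1]$. When estimating trajectories, we may therefore assume that the fields have compact support. Eq. (2.2) then has a unique solution, which depends smoothly on the data. Constants $C,c>0$ may depend on the system, the scheme, the compact set, and the stated bounds, but not on $h$, the endpoints, or the control.

## 3. The Order Barrier

In this section $m=2$, and the controls are written $(u,v)$ and $(u_k^i,v_k^i)$.

### 3.1. Discrete Loops and Rigid Curves

The first lemma disposes of schemes that are not positive.

**Lemma 3.1.** *If a scheme is not positive, there is $V\in[-2,2]^s$ with $\tilde b\cdot V=1$ and $\sum b_iV_i^2<1$.*

*Proof.* Take $V=\mathbf 1+\varepsilon\theta$ with $\varepsilon>0$ small. If $\tilde b\ne b$, these vectors are not proportional, so we can choose $\theta$ with $\tilde b\cdot\theta=0>b\cdot\theta$. If $\tilde b=b$ and $b_i<0$, choose $\theta=e_i-b_i\mathbf 1$. Then $b\cdot\theta=0$ and $\sum_jb_j\theta_j^2=b_i-b_i^2<0$. ∎

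The integral of $x^{j-1}dx$ around a closed loop is zero. Its discrete counterpart need not be.

**Lemma 3.2.** *Apply a positive scheme to $\dot x=u$, $\dot\omega_2=xu$, $\dot\omega_3=x^2u$, with $x_0=0$. There are numbers $\xi_k^i$, $k=0,1,2$, such that for every real $d$ the controls $hu_k^i=d\,\xi_k^i$ give $x_3=0$ and change $\omega_j$ by $\kappa_jd^j$, where $\kappa_3\neq0$. If Eq. (2.3) fails, there is also such a loop with $\kappa_2\ne0$ in place of $\kappa_3\ne0$.*

*Proof.* By homogeneity, take $d=1$. Let $\vartheta=a_{11}/b_1$. A step that uses only the first stage control to move $x$ to $x+\Delta$ adds $\Delta(x+\vartheta\Delta)^2$ to $\omega_3$. The loop $0\to1\to0\to0$ thus gives $\kappa_3=2\vartheta-1$. If $\vartheta=1/2$, the loop $0\to1\to2\to0$ gives $\kappa_3=\frac14+\frac94-2\neq0$.

A step with $hu^i=\xi_i$ changes $\omega_2-x^2/2$ by
$$
\tfrac12\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)\xi_i\xi_j .
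$$
If Eq. (2.3) fails, choose $\xi$ for which this is nonzero and use the steps $\xi,-\xi,0$. ∎

The next lemma is a form of the rigidity argument of Liu and Sussmann [12].

**Lemma 3.3.** *Let $u^2+v^2=1$ on $[0,L]$ and $x(t)=\int_0^tu$. Suppose that $\int x^lv=0$ for an even integer $l\ge2$. Put $\ell=\int(1-v)$ and $\hat x=\max|x|$. Then $\int x^l\le\hat x^l\ell$ and $\hat x\le(l+1)\ell$.*

*Proof.* We have $\int x^l=\int x^l(1-v)\le\hat x^l\ell$. Hence $\hat x^{l+1}\le(l+1)\int x^l|u|\le(l+1)\hat x^l\ell$. ∎

### 3.2. A Lower Bound for Every Scheme

Let $\Sigma_3$ be the Martinet system
$$
\dot x=u,\qquad\dot y=v,\qquad\dot z=x^2v .
$$
For $r\ge4$, let $\Sigma_r$ be the system on $\mathbb R^4$ obtained by adding
$$
\dot\omega=x^{r-1}v+(x+x^2)u .
$$
These systems are triangular. After replacing $\omega$ by $\omega-x^2/2-x^3/3$, we have $X_1=\partial_x$. The fields $X_1$, $X_2$, $\operatorname{ad}_{X_1}^2X_2$, and $\operatorname{ad}_{X_1}^{r-1}X_2$ then visibly span every tangent space, so $\Sigma_r$ has step at most $r$. Let $\mathcal B$ be the closed unit ball about the point with $y=1$ and all other coordinates zero.

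**Theorem 3.4 (Order Barrier).** *Let $r\ge3$, and apply any scheme to $\Sigma_r$. There is $c>0$ such that, for all small $h$ and all $R\ge2$,*
$$
\sup_{q'\in\mathcal B}|J_{\rm d}(0,q')-J(0,q')|\ge c\,h^{3/(2r-3)},\tag{3.1}
$$
$$
\sup_{q'\in\mathcal B}|J_{{\rm d},R}(0,q')-J(0,q')|\ge c\,h^{2/(r-1)}.\tag{3.2}
$$
*If $r\ge4$ and Eq. (2.3) fails, both suprema are at least $c\,h^{1/(r-1)}$.*

*Proof.* If the scheme is not positive, take $u_k^i=0$ and $v_k^i=V_i$ from Lemma 3.1. This reaches the center of $\mathcal B$, where $J=1/2$, at a fixed cost below $1/2$. We may therefore assume that the scheme is positive.

First let $r=3$ and $q'=(0,1,-h^4)$. A discrete trajectory can reach $z_N<0$ only if some $v_k^i$ is negative. Since $h\sum b_iv_k^i=1$, its cost is
$$
\frac12+\frac h2\sum_{k,i}b_i\big[(u_k^i)^2+(v_k^i-1)^2\big]\ge\frac12+\frac h2\min_ib_i .
$$
Eq. (2.1) gives $J(0,q')\le\frac12+Ch^{4/3}$. This proves both bounds.

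Now let $r\ge4$ and $q'=(0,1,0,\omega)$. Rescale an optimal control to unit speed on $[0,L]$, so that $J=L^2/2$. Lemma 3.3 applies with $l=2$ and $\ell=L-1$. Since $\int(x+x^2)u=0$,
$$
|\omega|=\Big|\int x^{r-1}v\Big|\le\hat x^{r-3}\int x^2\le\hat x^{r-1}\ell\le(3\ell)^r .
$$
Therefore
$$
J(0,q')\ge\tfrac12+\tfrac13|\omega|^{1/r}.\tag{3.3}
$$

For the discrete problem, repeat the loop of Lemma 3.2 $N_0$ times with $v_k^i=0$, where $3N_0h\le1/2$. On the remaining steps take $u_k^i=0$ and $v_k^i=1/(1-3N_0h)\le2$. The endpoint is $q'=(0,1,0,\omega)$ with $\omega=N_0(\kappa_2d^2+\kappa_3d^3)$, and the cost is at most $\frac12+CN_0(h+d^2/h)$.

For small $d>0$ we have $|\omega|\ge cN_0d^j$ with $j=3$. If Eq. (2.3) fails, we may take $j=2$. By Eq. (3.3), the discrete cost falls below $J(0,q')$ by at least
$$
c(N_0d^j)^{1/r}-CN_0(h+d^2/h).\tag{3.4}
$$

To prove Eq. (3.1), take $j=3$, $N_0=1$, and $d^2=\varepsilon h^{1+\alpha}$. Since $3(1+\alpha)=2r\alpha$, Eq. (3.4) equals
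$$
(c\varepsilon^{3/(2r)}-C\varepsilon)h^\alpha-Ch .
$$

For the other assertions, take $d=h/\max|\xi_k^i|$, so that all controls have norm at most $2$. Put $\gamma=(j-1)/(r-1)$ and $N_0=\lceil\varepsilon h^{\gamma-1}\rceil$. Then Eq. (3.4) is at least
$$
(c\varepsilon^{1/r}-C\varepsilon)h^\gamma-Ch .
$$

In both cases a small fixed $\varepsilon$ makes the leading coefficient positive. The term $Ch$ is negligible because $\alpha,\gamma<1$, and $q'\in\mathcal B$ for small $h$. ∎

**Remark 3.5.** In the Störmer–Verlet example of [15], the tableau $(a,b)$ is the trapezoidal rule, which violates Eq. (2.3). Its order on $\Sigma_4$ is thus at most $1/3$. Note also that the term $(x+x^2)u$ can be removed by a nonlinear change of coordinates. The schemes are not invariant under such changes, and the theorem concerns their application in the given coordinates.

### 3.3. A Single Pair of Endpoints

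The targets above depend on $h$. The following example has a fixed target.

**Theorem 3.6.** *Let $r\ge5$ be odd, and consider the system of step at most $r$*
$$
\dot x=u,\qquad\dot y=(1+x)v,\qquad\dot z=x^{r-1}v+x^2u .
$$
*Let $y_*=1/(2r)$ and $q'=(0,y_*,0)$. The unique optimal control from $0$ to $q'$ is the constant $(0,y_*)$. Nevertheless, for every positive scheme of classical order at least two, there is $c>0$ such that, for all small $h$,*
$$
J_{\rm d}(0,q')\le J(0,q')-c\,h^{3/(2r-5)} .
$$

*Proof.* After replacing $z$ by $z-x^3/3$, one sees that $X_1$, $[X_1,X_2]$, and $\operatorname{ad}_{X_1}^{r-1}X_2$ span every tangent space.

Rescale an optimal control to unit speed on $[0,L]$. Comparison with the constant control gives $L\le y_*$. Lemma 3.3 applies with $l=r-1$. From $y_*=L-\ell+\int xv$ we obtain $\ell\le L\hat x$, and so $\hat x\le rL\hat x\le\hat x/2$. Thus $\hat x=\ell=0$, which proves the first assertion.

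For the discrete problem, begin with the loop of Lemma 3.2 and $v_k^i=0$. Add one idle step if necessary, so that an even number of steps remains, of total duration $T\ge1-4h$. Use the tied control $(2\delta/T,V)$ on the first half of these steps and $(-2\delta/T,V)$ on the second half.

Since $\sum b_ic_i=1/2$, we get $y_N=VT(1+\delta/2)$, and we choose $V$ to make this $y_*$. On a tied step with $x_{k+1}-x_k=\Delta$, the term $x^2u$ contributes
$$
\tfrac13(x_{k+1}^3-x_k^3)+\Big(\sum_ib_ic_i^2-\tfrac13\Big)\Delta^3
$$
to $z$. These contributions sum to zero. Hence $z_N=\kappa_3d^3+O(\delta^{r-1})$, where the second term does not depend on $d$. Choose $d$ so that $z_N=0$. The cost is then at most
$$
\frac{y_*^2}{2T(1+\delta/2)^2}+\frac{2\delta^2}T+\frac{Cd^2}h
\le\frac{y_*^2}2(1-\delta)+C\Big(h+\delta^2+\frac{\delta^{2(r-1)/3}}h\Big).
$$
Take $\delta=\varepsilon h^{3/(2r-5)}$. The last fraction equals $\varepsilon^{(2r-5)/3}\delta$, and $h+\delta^2=o(\delta)$. A small fixed $\varepsilon$ gives the result. ∎

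## 4. Stability of Almost Optimal Controls

The loops above buy a displacement by spending extra cost. To show that no other control does better, we bound the oscillation of a control by its excess cost. In Sections 4 and 5 we assume $r\ge3$.

### 4.1. Local Errors

For $w\in L^2([0,1];\mathbb R^m)$, put
$$
W(t)=\int_0^tw,\qquad\bar w=W(1),\qquad\sigma(w)=\|w-\bar w\|,\qquad\mathcal A(w)_{\mu\nu}=\int_0^1W_\mu w_\nu .
$$
Write $w\sim w'$ if $\mathcal A(w)=\mathcal A(w')$ and $\int t^jw=\int t^jw'$ for $j=0,1,2$. Set
$$
\rho(w)=\|w\|^4+\|w\|\,\sigma(w)^2 .
$$

**Lemma 4.1.** *Under the conventions of Remark 2.2:*

*(i) If $w'\sim w$ and $\sigma(w')\le C\sigma(w)$, then $|\Phi(q,w')-\Phi(q,w)|\le C\rho(w)$.*

*(ii) For a Gauss scheme with $s\ge2$, let $w$ be the polynomial of degree less than $s$ with $w(c_i)=hU_k^i$. Then $|q_{k+1}-\Phi(q_k,w)|\le C\rho(w)$.*

*(iii) The bound in (ii) holds for any positive scheme of classical order at least three if the controls are tied and $w\equiv hU_k^1$.*

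*Proof.* Picard iteration gives
$$
\Phi(q,w)=q+\int_0^1\Big[X_w+X_w'X_W+\tfrac12X_w''(X_W,X_W)+X'_{\bar w-W}X_w'X_W\Big]dt+O(\|w\|^4),\tag{4.1}
$$
where the fields and their derivatives are evaluated at $q$. The linear and quadratic terms depend only on $\bar w$ and $\mathcal A(w)$.

Substitute $w=\bar w+w^0$ in the cubic terms. The terms of degree at least two in $w^0$ are $O(\|w\|\sigma(w)^2)$. After integration by parts, the others depend only on the moments of $w$ of degree at most two. This proves (i).

For the Gauss scheme, collocation and Eq. (2.3) give
$$
\sum_ja_{ij}w(c_j)=W(c_i),\qquad\sum_ib_ia_{ij}w(c_i)=b_j\big(\bar w-W(c_j)\big).
$$
Expanding Eq. (2.2) therefore yields Eq. (4.1) with the integral replaced by Gauss quadrature. The linear and quadratic terms are polynomials in $t$ of degree at most $2s-1$. The cubic terms of degree at most one in $w^0$ are polynomials in $t$ of degree at most $s+1\le2s-1$. All of these are integrated exactly. The remaining terms are $O(\|w\|\sigma(w)^2)$, by equivalence of norms on polynomials. This proves (ii).

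Assertion (iii) is the classical local error bound $O(|w|^4)$. ∎

### 4.2. Accumulated Errors

For $0<\eta\le1$, let $\mathcal P_\eta$ be the partition of $[0,1]$ whose interior points are the multiples of $\eta$ in $(0,1-\eta]$. Its cells have lengths in $[\eta,2\eta)$. The partition $\mathcal P_h$ is the uniform mesh, and $\mathcal P_{\eta/M}$ refines $\mathcal P_\eta$ for every positive integer $M$. Let $\Pi_\eta$ denote averaging over the cells.

The *piece* of a control $u$ on the cell $I_k$ with left endpoint $t_k$ is $w_k(t)=|I_k|\,u(t_k+|I_k|t)$. Define
$$
e_\eta(u)=\|u-\Pi_\eta u\|^2,\qquad Z_\eta(u)=\sum_k\rho(w_k),\qquad G(u)=E(u)-J(q,\Phi(q,u)).
$$
Thus $G(u)\ge0$ is the excess cost of $u$.

The map $\Phi(\cdot,u)$ is the composition of the maps $\Phi(\cdot,w_k)$, and all partial compositions are uniformly Lipschitz. Errors of size $C\rho(w_k)$ on the individual cells therefore move the endpoint by at most $CZ_\eta(u)$.

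**Lemma 4.2.** *Let $q$ lie in a compact set, and let $\|u\|\le R$. For every $\delta>0$,*
$$
Z_\eta(u)^{1/r}\le\delta\big(e_\eta(u)+G(u)\big)+C_\delta\,\eta^\alpha .
$$
*One may replace $\alpha$ by $\beta$ if $|u|\le R$ almost everywhere, or if $e_\eta(u)=0$.*

*Proof.* Let $\Lambda=\int|u|$. Since $J(q,\Phi(q,u))\le\Lambda^2/2$, we have $\int(|u|-\Lambda)^2=2E(u)-\Lambda^2\le2G(u)$. Put
$$
\varepsilon_k=\int_{I_k}\big[|u-\Pi_\eta u|^2+(|u|-\Lambda)^2\big],\qquad\varepsilon=\sum_k\varepsilon_k\le e_\eta+2G\le C .
$$
Then $\|w_k\|\le C(\eta+\sqrt{\eta\varepsilon_k})$ and $\sigma(w_k)^2\le2\eta\varepsilon_k$. Summing over the cells gives
$$
Z_\eta\le C\big(\eta^3+\eta^2\varepsilon+(\eta\varepsilon)^{3/2}\big).\tag{4.2}
$$
The last term is absent in the two special cases, since then $\|w_k\|\le C\eta$ or $\sigma(w_k)=0$.

Now $\eta^{3/r}\le\eta^\beta\le\eta^\alpha$, and Young's inequality gives
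$$
(\eta^2\varepsilon)^{1/r}\le\delta\varepsilon+C_\delta\eta^\beta,\qquad(\eta\varepsilon)^{3/(2r)}\le\delta\varepsilon+C_\delta\eta^\alpha .
$$
The assertion follows after rescaling $\delta$. ∎

### 4.3. The Stability Estimate

**Theorem 4.3.** *Let $q$ lie in a compact set, and let $\|u\|\le R$. Then, for $0<\eta\le1$,*
$$
e_\eta(u)\le C\big(G(u)+\eta^\alpha\big).
$$
*If $|u|\le R$ almost everywhere, one may replace $\alpha$ by $\beta$.*

*Proof.* Let $\gamma$ be $\alpha$ or $\beta$, according to the case. Let $u_j$ be the orthogonal projection of $u$ onto the piecewise polynomials of degree at most $j$ on $\mathcal P_\eta$. Put $T_j=\|u-u_j\|^2\le e_\eta$.

For $j\ge j_0$, apply Lemma A.2(i) to every piece of $u$. The resulting control $u'$ has $\|u'\|\le2R$. By Lemma 4.1(i), its endpoint is within $CZ_\eta$ of $\Phi(q,u)$. Eq. (2.1) then gives $E(u')\ge J(q,\Phi(q,u))-CZ_\eta^{1/r}$. Consequently,
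$$
T_j-\tfrac12T_{j-1}\le2\big(E(u)-E(u')\big)\le2G+CZ_\eta^{1/r}=:\Gamma,
$$
where $C$ does not depend on $j$. Iterating in $j$, we obtain $T_j\le2^{j_0-j}e_\eta+2\Gamma$.

We use Poincaré's inequality on the cells of $\mathcal P_{\eta/M}$, and the $L^2$ Markov inequality $\|\dot P\|\le Cj^2\|P\|$ for polynomials of degree at most $j$ on $[0,1]$. They give
$$
e_{\eta/M}(u_j)\le Cj^4M^{-2}\|u_j-\Pi_\eta u\|^2\le Cj^4M^{-2}e_\eta(u).
$$
Hence
$$
e_{\eta/M}(u)\le2T_j+2e_{\eta/M}(u_j)\le C(2^{-j}+j^4M^{-2})\,e_\eta(u)+4\Gamma .
$$
Fix an even $j$, with $M=2^{j/2}$, so large that the coefficient of $e_\eta(u)$ is at most $1/(4M)$. Applying Lemma 4.2 to $\Gamma$ with $\delta$ small, we find
$$
e_{\eta/M}\le\frac1{2M}e_\eta+C(G+\eta^\gamma).
$$
Since $\gamma\le1$, the ratio $g(\eta)=e_\eta/(G+\eta^\gamma)$ satisfies $g(\eta/M)\le\frac12g(\eta)+CM$. It is at most $MR^2$ on $[1/M,1]$, so it is uniformly bounded on $(0,1]$. ∎

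## 5. Attaining the Barrier

### 5.1. Reaching the Target Exactly

**Proposition 5.1.** *Let the scheme be positive and of classical order at least three, and let $K$ be compact. There are $R_0$ and $C$ such that, for small $h$ and all $q,q'\in K$, some tied control bounded by $R_0$ steers $q$ exactly to $q'$ at cost at most $J(q,q')+Ch^\beta$.*

*Proof.* We first construct a family of small corrections. Let $Y$ be an iterated bracket of length $l\le r$. The usual commutator of flows, with times $\pm|\theta|^{1/l}$, sends $\tilde q$ to $\tilde q+\theta Y(\tilde q)+O(|\theta|^{1+1/l})$ [14, Chapter 2].

Choose brackets $Y_1,\dots,Y_n$ whose determinant at $q'$ is bounded away from zero, uniformly for $q'\in K$. Write $\xi=\sum\theta_iY_i(q')$ and compose the corresponding commutators. This gives a step function $g_\xi$ on $[0,1]$ with a fixed number $n_0$ of equal steps. It depends continuously on $\xi$ and satisfies
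$$
|g_\xi|\le C|\xi|^{1/r},\qquad\Phi(\tilde q,g_\xi)=\tilde q+\xi+O\big(|\xi||\tilde q-q'|+|\xi|^{1+1/r}\big).\tag{5.1}
$$
Reserve the last $N_2=n_0\lceil h^{\beta-1}\rceil$ steps for this correction. Their duration $\ell=N_2h$ is comparable to $h^\beta$. Put $N_1=N-N_2$.

Let $u$ be optimal from $q$ to $q'$, and let $\eta=m_0/N_1$, where $m_0=6m+5$. The control $u$ is bounded and $G(u)=0$. Theorem 4.3 and Lemma 4.2 give
$$
e_\eta(u)\le Ch^\beta,\qquad Z_\eta(u)\le Ch^{r\beta}.
$$
Each cell of $\mathcal P_\eta$ consists of at least $m_0$ and fewer than $2m_0$ intervals of length $1/N_1$. Apply Lemma A.2(ii) to every piece. We obtain a bounded control $u'$, constant on these intervals, with
$$
E(u')\le E(u)+Ce_\eta(u)\le J(q,q')+Ch^\beta,\qquad|\Phi(q,u')-q'|\le Ch^{r\beta}.
$$

Run $u'$ in time $1-\ell$. This multiplies its cost by $(1-\ell)^{-1}$ and makes it constant on each of the first $N_1$ mesh intervals. Using it as a tied control adds an endpoint error $O(h^3)$. Since $r\beta=2+\beta\le3$, the scheme arrives at a point $\tilde q$ with $|\tilde q-q'|\le C_1h^{r\beta}$.

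For $|\xi|\le2C_1h^{r\beta}$, run $g_\xi$ in the remaining time $\ell$. This tied control is bounded, costs $O(h^\beta)$, and has discretization error $O(\ell h^3)$. By Eq. (5.1), the final state is a continuous function
$$
F(\xi)=\tilde q+\xi+o(h^{r\beta}),
$$
with a remainder that is uniform in $\xi,q,q'$. For small $h$, the map $\xi\mapsto\xi+q'-F(\xi)$ sends the ball $|\xi|\le2C_1h^{r\beta}$ into itself. Brouwer's theorem gives a point with $F(\xi)=q'$. ∎

### 5.2. The Matching Upper Bounds

**Theorem 5.2.** *Consider a system as in Section 2.1 of step at most $r$, where $r\ge3$, and let $K$ be compact. The following hold on $K\times K$ for small $h$.*

*(i) Every Gauss scheme with $s\ge2$ satisfies $|J_{\rm d}-J|\le Ch^{3/(2r-3)}$.*

*(ii) For each fixed $R\ge R_0$, these schemes satisfy $|J_{{\rm d},R}-J|\le Ch^{2/(r-1)}$.*

*(iii) Every positive scheme of classical order at least three satisfies $|J_{\rm tied}-J|\le Ch^{2/(r-1)}$.*

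*Proof.* By Proposition 5.1, all three discrete values are at most $J+Ch^\beta$. It remains to bound them from below.

Let $U$ steer $q$ to $q'$ at cost at most $J(q,q')+1$. In cases (i) and (ii), let $u$ interpolate the stage controls at the Gauss nodes by a polynomial of degree less than $s$ on each step. In case (iii), let $u$ be the corresponding step function. In every case $E(u)=E_{\rm d}(U)$, and Lemma 4.1 gives $|\Phi(q,u)-q'|\le CZ_h(u)$. By Eq. (2.1),
$$
J(q,q')\le E_{\rm d}(U)-G(u)+CZ_h(u)^{1/r}.
$$
Lemma 4.2 and Theorem 4.3 bound the last term by $C\delta\,G(u)+C_\delta h^\alpha$. Choose $\delta$ with $C\delta\le1$. Then $J(q,q')\le E_{\rm d}(U)+Ch^\alpha$, which proves (i).

In case (ii), $u$ is bounded pointwise, so the same argument works with $\beta$. In case (iii), $e_h(u)=0$, and Lemma 4.2 alone gives the bound with $\beta$. ∎

Combining this with Theorem 3.4, we have:

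**Corollary 5.3.** *Let $r\ge3$. The largest order that a scheme can have on all systems of Section 2.1 of step at most $r$ is exactly $3/(2r-3)$. With the stage controls confined to a sufficiently large fixed ball, it is exactly $2/(r-1)$. Two stages suffice in both cases.*

## 6. Application to Step Two and the Heisenberg System

We now show that there is no barrier in step two. The proof adapts to the discrete problem the Goh-condition argument behind the Lipschitz continuity of $J$ in step two; see Agrachev and Lee [3] and [2, Chapter 12].

**Theorem 6.1.** *On a system as in Section 2.1 of step at most two, the Gauss scheme with $s\ge2$ stages satisfies $|J_{\rm d}-J|\le Ch^{2s}$ on compact sets, for small $h$.*

*Proof.* Let $\Phi_{\rm d}(q,U)$ be the discrete endpoint. Consider the penalized costs
$$
E(u)+\lambda|\Phi(q,u)-q'|,\qquad E_{\rm d}(U)+\lambda|\Phi_{\rm d}(q,U)-q'|.\tag{6.1}
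$$
By Proposition 5.1 with $r=3$, both infima are at most $J+1$ for small $h$. Both are therefore attained, at controls whose costs are bounded independently of $\lambda$.

*Step 1. For one large $\lambda$ and all small $h$, the minimizers reach $q'$.* Suppose that this fails in the discrete case. Then there are sequences $\lambda\to\infty$ and $h\to0$, with endpoints in the compact set, and minimizers $U$ with $\Phi_{\rm d}(q,U)\neq q'$. Let $\hat p$ be the unit vector along $\Phi_{\rm d}(q,U)-q'$. The first- and second-order conditions give
$$
|\hat p\cdot D\Phi_{\rm d}V|\le\frac{C\,E_{\rm d}(V)^{1/2}}\lambda\ \text{ for all }V,\qquad
\hat p\cdot D^2\Phi_{\rm d}(V,V)\ge-\frac{2E_{\rm d}(V)}\lambda\ \text{ if }D\Phi_{\rm d}V=0.\tag{6.2}
$$
Pass to a subsequence along which $q$ and $\hat p$ converge and the interpolants of $U$ converge weakly to a control $u$. We keep the names $q$ and $\hat p$ for the limits.

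Let $V$ consist of the nodal values of a fixed bounded, piecewise continuous function $v$. The derivatives in Eq. (6.2) are obtained by applying the same scheme to the first and second variational equations. Together with the state equation, these form a driftless system with control $(u,v)$. Its continuous and discrete solutions stay bounded, since each added equation is affine in its own unknown.

Lemma 4.1(ii) uses no bracket condition. It bounds the discretization error for this system by $C\sum\|w_k\|^3=O(h^{3/2})$. By weak continuity of the endpoint, the derivatives converge to $D\Phi\,v$ and $D^2\Phi(v,v)$, taken at $u$.

Hence $\hat p\cdot D\Phi=0$. Moreover, since $\ker D\Phi_{\rm d}$ has codimension at most $n$, the form $\hat p\cdot D^2\Phi$ is not negative definite on any $(n+1)$-dimensional space of such functions $v$.

Let $Y_\mu^t$ be the push-forward of $X_\mu$ by the flow of $u$ from time $t$ to time one. These fields and their derivatives are continuous in $t$, and $Y_\mu^1=X_\mu$. By variation of constants, at the point $\hat q=\Phi(q,u)$,
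$$
D\Phi\,v=\int_0^1Y^t_{v(t)}\,dt,\qquad D^2\Phi(v,v)=2\iint_{\tau<t}\big(Y^t_{v(t)}\big)'\,Y^\tau_{v(\tau)}\,d\tau\,dt .
$$
The first formula gives $\hat p\cdot X_\mu(\hat q)=0$ for all $\mu$. Since the step is at most two, $\hat p\cdot[X_\mu,X_\nu](\hat q)<0$ for some $\mu,\nu$. Put
$$
g(t)=\sum_{j=1}^{n+1}x_j\big(\cos(2\pi jt)\,e_\mu+\sin(2\pi jt)\,e_\nu\big).
$$
Let $v(t)=\varepsilon^{-1}g((t-1+\varepsilon)/\varepsilon)$ on $[1-\varepsilon,1]$, and $v=0$ elsewhere. As $\varepsilon\to0$,
$$
\hat p\cdot D^2\Phi(v,v)\longrightarrow\hat p\cdot[X_\mu,X_\nu](\hat q)\sum_j\frac{x_j^2}{2\pi j}.
$$
The form is thus negative definite in $(x_j)$ for small $\varepsilon$, a contradiction. The same argument without the discretization handles the continuous case.

*Step 2. Comparison of extremals.* Fix $\lambda$ as in Step 1, so that the minima in Eq. (6.1) are $J$ and $J_{\rm d}$. Their minimizers satisfy the Lagrange multiplier rule with a terminal costate of norm at most $\lambda$. The adjoint equations are linear, so all costates are uniformly bounded.

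A continuous minimizer solves Hamilton's equations for $H=\frac12\sum_\mu(p\cdot X_\mu)^2$, with $u_\mu=p\cdot X_\mu$ and cost $\int H$. The discrete adjoint equations form the Runge–Kutta scheme with coefficients $b_j-b_ja_{ji}/b_i$ [9, 16], which equal $a_{ij}$ by Eq. (2.3). A discrete minimizer is therefore a Gauss solution of the same Hamiltonian system, and its cost is the Gauss quadrature of $H$. Conversely, every Gauss solution, with costate stages $P_k^i$, gives a solution of Eq. (2.2) with $(U_k^i)_\mu=P_k^i\cdot X_\mu(Q_k^i)$.

By the classical convergence theorem, the exact and Gauss solutions with the same bounded initial data have endpoints and costs that differ by $O(h^{2s})$. Each minimizer in Eq. (6.1) thus yields a competitor for the other problem whose penalized cost is larger by at most $Ch^{2s}$. ∎

**Example 6.2 (The Heisenberg system).** The system $\dot x=u$, $\dot y=v$, $\dot z=uy-vx$ of [15] is triangular and has step two. Its Gauss Bellman equations therefore have order $2s$ for every $s\ge2$, including at targets where $J$ is not differentiable. If the last equation is changed to $\dot z=x^2v$, no scheme has order greater than one.

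## 7. Conclusion and Future Work

On driftless problems with quadratic cost and fixed endpoints, Bellman equations with internal-stage controls reach arbitrarily high order in step two. In step $r\ge3$, their best worst-case order on uniform meshes is $3/(2r-3)$. For $r\ge4$, the limiting error comes from a loop of three steps with large stage controls. Bounding or tying these controls improves the order to $2/(r-1)$.

Three questions remain open.

- *A single pair of endpoints.* For odd $r\ge5$ and positive schemes of classical order at least two, Theorems 3.6 and 5.2 place the best pointwise worst-case order between $3/(2r-3)$ and $3/(2r-5)$. We do not know its exact value.
- *One control per step.* We have not shown that the exponent in Theorem 5.2(iii) is optimal for $r\ge4$.
- *Systems with drift.* The upper bounds use reparametrization of time, which is no longer available when there is a drift.

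## Appendix A. Controls with Prescribed Moments and Areas

Lemmas A.1 and A.2(i) are variants of the area-restoring and truncation arguments of Le Donne and Lokutsievskiy [11, Section 3]. Lemma A.2(ii) adapts the construction to a fixed mesh.

For scalar functions of mean zero, the form $\Omega(f,g)=\int_0^1\big(\int_0^tf\big)g(t)\,dt$ is skew-symmetric.

**Lemma A.1.** *Let $\mathcal Y$ be a $(6m+4)$-dimensional space of mean-zero functions on which $\Omega$ is nondegenerate. For every $w\in L^2([0,1];\mathbb R^m)$ and every skew-symmetric $m\times m$ matrix $S$, there is $v\in\mathcal Y^m$, with vanishing moments of degree at most two, such that*
$$
v\perp w,\qquad\mathcal A(w+v)=\mathcal A(w)+S,\qquad\|v\|^2\le C_{\mathcal Y}|S| .
$$

*Proof.* Assume $S\ne0$. Choose a subspace $\mathcal Y_0\subset\mathcal Y$ of codimension $2m+2$ that is orthogonal to $t$, $t^2$, and all $w_\mu$ and $W_\mu$. The restriction of $\Omega$ to any subspace of this codimension has rank at least $6m+4-2(2m+2)=2m$. By compactness of the Grassmannian, its $2m$ largest singular values are bounded below by a positive constant depending only on $\mathcal Y$.

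The normal form of a skew form now gives $f_\mu,g_\mu\in\mathcal Y_0$, $1\le\mu\le m$, of uniformly bounded norm, with $\Omega(f_\mu,g_\nu)=\delta_{\mu\nu}$ and $\Omega(f_\mu,f_\nu)=\Omega(g_\mu,g_\nu)=0$. Set
$$
v_\mu=|S|^{1/2}f_\mu+\tfrac12|S|^{-1/2}\sum_\nu S_{\nu\mu}g_\nu .
$$
Then $\mathcal A(v)=S$. The mixed terms in $\mathcal A(w+v)_{\mu\nu}$ are $\int W_\mu v_\nu-\int v_\mu W_\nu=0$. ∎

We use two choices of $\mathcal Y$. The first is spanned by the orthonormal Legendre polynomials $P_1,\dots,P_{6m+4}$ on $[0,1]$, which satisfy
$$
\int_0^tP_l=\gamma_{l+1}P_{l+1}-\gamma_lP_{l-1}\quad(l\ge1),\qquad\gamma_l=\frac1{2\sqrt{4l^2-1}} .\tag{A.1}
$$
The second is spanned by the derivatives of $6m+4$ consecutive interior hat functions on a uniform mesh with at least $m_0=6m+5$ intervals. In both cases the matrix of $\Omega$ is skew, tridiagonal, and of even size, with nonzero entries next to the diagonal. It is therefore nonsingular.

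**Lemma A.2.** *Let $\tau_j(w)$ be the squared $L^2$ distance from $w$ to the polynomials of degree at most $j$. There are $j_0$ and $C$, depending only on $m$, such that the following hold for every $w$.*

*(i) For each $j\ge j_0$, there is $w'\sim w$ with $\sigma(w')\le2\sigma(w)$ and*
$$
\|w\|^2-\|w'\|^2\ge\tau_j(w)-\tfrac12\tau_{j-1}(w).
$$

*(ii) For each integer $l$ with $m_0\le l<2m_0$, there is a step function $w'\sim w$ with $l$ equal steps and $\sigma(w')\le C\sigma(w)$. In particular, $\|w'\|^2\le\|w\|^2+C^2\sigma(w)^2$.*

*Proof.* (i) Write $w=\sum_l\hat w_lP_l$, and let $g$ be its truncation to degree $j\ge2$. Eq. (A.1) gives
$$
S:=\mathcal A(w)-\mathcal A(g)=\sum_{l>j}\gamma_l\big(\hat w_{l-1}\hat w_l^T-\hat w_l\hat w_{l-1}^T\big).
$$
This matrix is skew, and $|S|\le2\gamma_{j+1}\tau_{j-1}(w)$. Apply Lemma A.1 to $g$ and $S$ with the first choice of $\mathcal Y$, and put $w'=g+v$. Then $w'\sim w$ and $\|w'\|^2=\|w\|^2-\tau_j+\|v\|^2$. Since $\gamma_{j+1}\to0$, we have $\|v\|^2\le\frac12\tau_{j-1}\le\frac12\sigma(w)^2$ for $j\ge j_0$. Both inequalities follow.

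(ii) A polynomial of degree at most two with zero mean on three disjoint intervals vanishes. Step functions with $l$ equal steps can therefore realize any moments of degree at most two. Choose one, $g$, with the moments of $w-\bar w$ and with $\|g\|\le C\sigma(w)$. The terms of $\mathcal A$ that involve $\bar w$ depend only on these moments, so
$$
S:=\mathcal A(w)-\mathcal A(\bar w+g)=\mathcal A(w-\bar w)-\mathcal A(g).
$$
This matrix is skew, and $|S|\le C\sigma(w)^2$. Apply Lemma A.1 to $\bar w+g$ and $S$ with the second choice of $\mathcal Y$, and put $w'=\bar w+g+v$. ∎
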